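# Growth of Patil's approximants off a compact set: exact exponents for finitely many intervals and a sharp gap condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Patil's approximants $g_\lambda$ extrapolate frequency data $g$ measured on a compact set $E\subset\mathbb R$ of positive measure. We study their size at points outside $E$ for any $g\in L^p(E)$, $1<p<\infty$, with no analyticity assumption. If $E$ consists of $n$ intervals, we find their exact growth exponent at all but at most $n-1$ points. If $\partial E$ is null, or the gaps of $E$ decay geometrically, we show that boundedness almost everywhere off $E$ forces convergence in the upper half plane to an analytic continuation of $g$. Geometric decay is sharp: for every subexponential bound on the gaps, there are a set obeying it and nonzero data whose approximants tend to zero on all of $\mathbb C\setminus E$.*

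## 1 Introduction

The formula of Carleman, Goluzin and Krylov recovers a Hardy function from its values $g$ on a boundary set $E$ of positive measure (see [1]). Patil [9] proved that the resulting approximants $g_\lambda$ converge in $H^p$, $1<p<\infty$. Measured data are rarely the trace of a Hardy function, so it is natural to ask what $g_\lambda$ does for general $g$.

Gomari Buanani [7] considered this at points $x$ outside $E=[-a,a]$. He assumed that $g$ continues meromorphically, with finitely many poles and growth $O(|z\mp a|^{-\delta})$, $\delta<1$. His main theorem asserts that $g_\lambda(x)=O(1)$ if no pole lies in the upper half plane, and his converse asserts blow-up otherwise. Boundary poles need a restriction, as Example 1 shows.

Later, Baratchart, Grimm, Leblond and Partington [2] obtained sharp rates and pointwise convergence results for an arc by diagonalizing a Toeplitz operator. Bart [4] treated analytic functions that are smooth up to the boundary. For general data, the earlier criteria I know use either the norms of $g_\lambda$ or, as in the Fok–Kuni theorem for an arc, convergence inside the domain (see [1, 3]).

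Our aim is to remove the a priori assumption on $g$, using only values of $g_\lambda$ at real points outside $E$, and to go beyond one interval.

- Theorem 2 extends the boundedness theorem of [7] to every compact $E$ and to a larger class of data, with an asymptotic formula. This is the elementary part.
- Theorem 3 gives the exact growth exponent for $n$ intervals and any $g\in L^p$, with at most $n-1$ exceptional points. In particular, boundedness at $n$ points forces analytic continuation to the whole half plane.
- Theorem 4 assumes that $\partial E$ is null or that the gaps decay geometrically. It shows that $g_\lambda$ converges to a continuation of $g$ if and only if the growth exponent vanishes almost everywhere off $E$.
- Theorem 5 shows that no subexponential bound on the gaps can replace geometric decay.

Several ideas are borrowed. The transform $k_\xi$ below is a variant of the spectral transform of a self-adjoint Toeplitz operator [10, 2]. Proposition 3 follows the Khinchin–Ostrowski argument on Beurling–Carleson sets (see [8]). The geometric threshold has an analogue in Beurling's uniqueness theorem for Borel series (see [11]), and Theorem 5 is modeled on Menshov's null series.

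Section 2 treats boundary values, Section 3 proves the theorems, and Section 4 gives examples.

**Notations.**

1. $\mathbb C_+$ is the upper half plane, $y=\Im z$, and $\mathcal P$ is the Poisson integral.
2. $E\subset\mathbb R$ is compact, $|E|>0$, $E^c=\mathbb R\setminus E$, and $\partial E$ is the boundary in $\mathbb R$. The *gaps* are the bounded components $J_1,J_2,\dots$ of $E^c$, with lengths $\ell_1\ge\ell_2\ge\cdots$.
3. Unless otherwise stated, $g\in L^p(E)$ with $1<p<\infty$, and $p'=p/(p-1)$.
4. $\mathcal C\phi(z)=\int_E\frac{\phi(t)}{t-z}\,dt$, $V=\mathcal C1$, and $\omega=\Im V/\pi$. In $\mathbb C_+$, $\omega$ is the harmonic measure of $E$. The boundary values of $V$ are $V^\pm=v\pm i\pi$ a.e. on $E$. Unmarked boundary values are taken from above.
5. $C$ and $c$ are positive constants that may change from line to line.

## 2 Boundary value functions

For real $\xi$ put $G_\xi=\mathcal C(e^{-i\xi v}g)$. With $\xi=\frac1{2\pi}\log(1+\lambda)$, the function $h_\lambda$ of [7] is $e^{i\xi V}$ up to a unimodular constant. So the approximants are

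$$g_\lambda(z)=\frac{\sinh\pi\xi}{\pi i}\,e^{i\xi V(z)}G_\xi(z),\qquad z\in\mathbb C\setminus E. \tag{1}$$

Whenever $\lambda$ and $\xi$ occur together, they are related in this way. We recall the recovery theorem.

**Theorem 1** (Patil [9]; for the half plane, Mukherjee, see [7]). *If $g$ is the trace of $F\in H^2(\mathbb C_+)$, then $g_\lambda\to F$ in $H^2$.*

### 2.1 The approximants

**Proposition 1.**

(a) *For real $\tau$,*
$$\frac{\sinh\pi\tau}{\pi i}\,\mathcal C(e^{-i\tau v})=e^{-i\tau V}-1. \tag{2}$$
*Consequently, for $w\notin E$,*
$$1_\lambda=1-e^{i\xi V},\qquad \Big(\frac1{t-w}\Big)_\lambda(z)=\frac{1-e^{i\xi(V(z)-V(w))}}{z-w}. \tag{3}$$

(b) *Let $R=c_0+\sum c_j/(z-w_j)$ be a finite sum with $w_j\in E^c$ and $V(w_j)=0$. If $\psi$ is the Fourier transform of a finite measure, then $(R\,\psi(v))_\lambda=R\cdot(\psi(v))_\lambda$.*

(c) *$\int_E|g||v|^m<\infty$ for every $m\ge0$, and $g_\lambda\to g$ in $L^p(E)$.*

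**Proof.** (a) The right side of (2) is bounded and $O(1/z)$, so it lies in $H^2$ of both half planes. It is therefore the Cauchy integral of its jump, which is $2\sinh(\pi\tau)e^{-i\tau v}\chi_E$. Partial fractions give (3).

(b) By (2), $\mathcal C(e^{-i\tau v})(w_j)=0$ for all $\tau$. Hence $\mathcal C(e^{-i\xi v}\psi(v))(w_j)=0$, and partial fractions give the claim.

(c) By M. Riesz's theorem, $v\in L^q(E)$ for all $q<\infty$, which gives the first assertion. The same theorem shows that the maps $g\mapsto g_\lambda$ are uniformly bounded on $L^p(E)$, because $|g_\lambda|\le|G_\xi|/2\pi$ on $E$. By (3), convergence holds for $1/(t-w)$ with $\Im w<0$. These functions span a dense subspace. ∎

### 2.2 An auxiliary transform

Put $\Phi=e^V$ and $\rho(u)=1/(1+e^u)$. Both boundary values of $\Phi$ on $E$ equal $-e^v$. Define

$$k_\xi(z)=G_\xi(z)+(\Phi(z)-1)\,\mathcal C\big(\rho(v)e^{-i\xi v}g\big)(z)=\int_E\frac{\Phi(t)-\Phi(z)}{(\Phi(t)-1)(t-z)}\,e^{-i\xi v(t)}g(t)\,dt, \tag{4}$$

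and $A_\xi=e^{\pi\xi+i\xi V}k_\xi$. Thus $|A_\xi|=e^{\pi\xi(1-\omega)}|k_\xi|$.

If $E$ is a union of $n$ disjoint intervals $[a_j,b_j]$, $a_j<b_j$, then $\Phi=P/Q$ with $P=\prod(z-b_j)$ and $Q=\prod(z-a_j)$. The kernel in (4) becomes

$$\frac1{Q(z)}\cdot\frac{P(t)Q(z)-P(z)Q(t)}{(t-z)(P(t)-Q(t))}. \tag{5}$$

Since $P-Q$ has no zero on $E$, the function $Qk_\xi$ is then a polynomial of degree less than $n$, with coefficients bounded in $\xi$.

**Proposition 2.**

(a) *Let $x\in E^c$ and $0<\beta<\pi$. If $G_\xi(x)=O(e^{-\beta\xi})$ as $\xi\to+\infty$, then $k_\xi(x)=O(\xi e^{-\beta\xi})$.*

(b) *In $\mathbb C_+$,*
$$\frac{1+\lambda}{\lambda}\,g_\lambda=\frac{\Phi^{-1}+1}{4\pi i}\,A_\xi+\frac{\Phi^{-1}-1}{2\pi}\ \mathrm{p.v.}\!\int_{\mathbb R}\frac{A_{\xi-\tau}}{1-e^{-2\pi\tau}}\,d\tau. \tag{6}$$

**Proof.** We use the classical formula
$$\rho(u)=\frac12+\frac i2\ \mathrm{p.v.}\!\int_{\mathbb R}\frac{e^{i\tau u}}{\sinh\pi\tau}\,d\tau,\qquad|\Im u|<\pi. \tag{7}$$
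For fixed $\Im u$, the truncated integrals are $O(1+|u|)$. So Proposition 1(c) allows us to integrate (7) over $E$.

(a) By (7), the Cauchy integral in the middle of (4) equals
$$\tfrac12G_\xi+\tfrac i2\ \mathrm{p.v.}\!\int \frac{G_{\xi-\tau}}{\sinh\pi\tau}\,d\tau.$$
The function $\eta\mapsto G_\eta(x)$ is Lipschitz, and its modulus is at most $Ce^{-\beta\eta}$ on all of $\mathbb R$. Hence the range $|\tau|<e^{-\pi\xi}$ contributes $O(e^{-\pi\xi})$, and the rest contributes $O(\xi e^{-\beta\xi})$.

(b) The integrand of $G_\xi(z)$ is that of $k_\xi(z)$ multiplied by
$$\frac{e^v+1}{e^v+\Phi(z)}=1+(\Phi(z)^{-1}-1)\,\rho(v-V(z)).$$
Therefore
$$G_\xi=\frac{\Phi^{-1}+1}2\,k_\xi+\frac i2(\Phi^{-1}-1)\ \mathrm{p.v.}\!\int\frac{e^{-i\tau V}k_{\xi-\tau}}{\sinh\pi\tau}\,d\tau .$$
Substituting in (1) gives (6). ∎

Call a nonempty compact set $S\subset E$ *admissible* if $\log d$ is integrable on bounded subsets of $\mathbb R\setminus S$, where $d(t)=\operatorname{dist}(t,S)$. For $L>0$ larger than every gap length of $S$, put
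$$D(S,L)=\{z:\ d(\Re z)<y<L\}.$$
This is a Jordan domain with rectifiable boundary.

**Proposition 3.** *Let $D\subset\mathbb C_+$ be bounded and open, and suppose that*
$$|A_\xi(z)|\le Cy^{-4}e^{-c\xi y}\qquad(z\in D,\ \xi\ge0). \tag{8}$$
*Then $g_\lambda$ converges locally uniformly in $D$ to*
$$F=\frac{\Phi^{-1}-1}{2\pi}\int_{\mathbb R}A_\eta\,d\eta. \tag{9}$$
*If $D=D(S,L)$ with $S$ admissible, then $F$ has nontangential limit $g$ a.e. on $S$. If $S$ is an interval, then also $F(\cdot+iy)\to g$ in $L^1_{\rm loc}(\operatorname{int}S)$ as $y\to0$.*

**Proof.** Both $\Phi$ and $-1/\Phi$ map $\mathbb C_+$ into itself. Hence $|\Phi|^{\pm1}\le C/y$ on $D$, and
$$|k_\eta|+|\partial_\eta k_\eta|\le Cy^{-2},\qquad|\partial_\eta A_\eta|\le Cy^{-3}e^{\pi|\eta|}.$$
Also $1-\omega\ge cy$ on $D$. With (8), this gives $|A_\eta|\le Cy^{-4}e^{-c|\eta|y}$ for every real $\eta$. By continuity these bounds hold on $\overline D\cap\mathbb C_+$.

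Split the integral in (6) into three ranges.

- The range $|\tau|<e^{-2\pi\xi}$ gives $O(y^{-3}e^{-\pi\xi})$.
- The range $e^{-2\pi\xi}\le|\tau|\le1$ gives $O(y^{-4}(1+\xi)e^{-c\xi y})$.
- The range $|\tau|>1$ gives $O(y^{-5})$, and it tends to $\int A_\eta\,d\eta$ by dominated convergence.

So $g_\lambda\to F$ pointwise on $\overline D\cap\mathbb C_+$, with $|g_\lambda|\le Cy^{-6}$. By Vitali's theorem the convergence is locally uniform in $D$.

Now let $D=D(S,L)$. Let $W$ be the bounded outer function with modulus $1$ on $S$ and $\min(1,d)^{12}$ off $S$. Suppose $y=d(\Re z)>0$. The interval $(\Re z-y,\Re z+y)$ misses $S$, has harmonic measure $1/2$ at $z$, and satisfies $d\le2y$. Hence $|W(z)|\le(2y)^6$.

Thus $Wg_\lambda$ converges boundedly on $\partial D\setminus S$. By Proposition 1(c), it converges in $L^1(\partial D)$ to a function $f$ that equals $Wg$ on $S$.

Since $Wg_\lambda\in H^p$, its Cauchy integral over $\partial D$ reproduces it inside $D$ and vanishes outside. To see this, translate upward and use the radial maximal function. In the limit, the Cauchy integral of $f$ is $WF$ inside and $0$ outside.

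The Golubev–Privalov theorem [5, Ch. 10] says that a Cauchy integral of an $L^1$ function which vanishes outside a rectifiable Jordan curve has that function as its interior nontangential limit a.e. At density points of $S$, the curve $\partial D$ is tangent to $\mathbb R$. So $F\to g$ nontangentially a.e. on $S$.

Finally, let $S$ be an interval. Near its interior, $W$ is holomorphic and zero-free, and $WF$ differs from the $H^p$ function $\frac1{2\pi i}\mathcal C(Wg\chi_S)$ by a function holomorphic across $\mathbb R$. This gives convergence in $L^1_{\rm loc}$. ∎

## 3 Asymptotic behavior

For $x\in E^c$ define the *growth exponent*
$$\gamma(x)=\limsup_{\lambda\to\infty}\frac{\log^+|g_\lambda(x)|}{\log\lambda}.$$
If $g_\lambda(x)=O(1)$, then $\gamma(x)=0$. By (1), we always have $0\le\gamma(x)\le\frac12$, and for $s\ge0$,
$$\gamma(x)\le s/2\iff G_\xi(x)=O(e^{-\beta\xi})\ \text{ for every }\beta<\pi(1-s). \tag{10}$$

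### 3.1 A class with bounded approximants

**Theorem 2.** *Let $g\in L^1(E)$ be the trace of*
$$F(z)=c_0+F_0(z)+\int\frac{d\mu(w)}{z-w},$$
*where $F_0/(z+i)\in H^1(\mathbb C_+)$ and $\mu$ is a finite complex measure with compact support in $E^c$. Let $x\in E^c$, and suppose that for some number $F_0(x)$,*
$$\int_{x-1}^{x+1}\frac{|F_0(t)-F_0(x)|}{|t-x|}\,dt+\int\frac{d|\mu|(w)}{|x-w|}<\infty .$$
*Then*
$$g_\lambda(x)=F(x)-e^{i\xi V(x)}\Big(c_0+\int\frac{e^{-i\xi V(w)}}{x-w}\,d\mu(w)\Big)+o(1).$$
*In particular $g_\lambda(x)=O(1)$.*

**Proof.** Formula (3) handles $c_0$ and $\mu$. It also shows that the approximants of $(x+i)/(t+i)$ tend to $1$ at $x$. So we may assume $F=F_0$ and $F_0(x)=0$.

Then $F_0(z)/(z-x)$ is in the Smirnov class and has integrable boundary values. It therefore lies in $H^1$, and its product with the bounded function $e^{-i\xi V}$ has integral zero over $\mathbb R$. That is,
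$$e^{\pi\xi}G_\xi(x)=-\int_{E^c}e^{-i\xi V(t)}\frac{F_0(t)}{t-x}\,dt .$$
On $E^c$, $V$ is real and $V'>0$. The Riemann–Lebesgue lemma on each component, with dominated convergence for the sum, shows that the right side tends to $0$. ∎

**Remark.** Take a function in the class of [7] whose boundary poles are simple and finite. Subtracting its principal parts and its value at infinity leaves a function $F_0$ as above. So Theorem 2 applies at every $x\notin[-a,a]$ that is not a pole.

### 3.2 Finitely many intervals

Let $E$ be a union of $n$ disjoint nondegenerate compact intervals. Put $\Omega_s=\{z\in\mathbb C_+:\omega(z)>s\}$. This set is bounded for $s>0$, and $\Omega_0=\mathbb C_+$.

**Definition.** $\sigma(g)$ is the infimum of those $s\in(0,1)$ for which some $F$ holomorphic in $\Omega_s$ satisfies
$$\sup_{\Omega_s}\,y|F(z)|<\infty,\qquad F(\cdot+iy)\to g\ \text{ in }L^1_{\rm loc}(\operatorname{int}E)\ \text{ as }y\to0. \tag{11}$$
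If there is no such $s$, then $\sigma(g)=1$.

**Theorem 3.** *Let $g\in L^p(E)$ and $\sigma=\sigma(g)$. Then $\gamma(x)\le\sigma/2$ for every $x\in E^c$, and*
$$\gamma(x)=\sigma/2$$
*with at most $n-1$ exceptions. If $\sigma<1$, then $g_\lambda$ converges locally uniformly in $\Omega_\sigma$ to a function satisfying (11) for every $s\in(\sigma,1)$.*

**Proof.** Let $r=r(z)$ be the distance from $z$ to the set of $2n$ endpoints. On $\Omega_s$, $0<s<1$, we have
$$|PQ|\asymp r,\qquad|\Re V|=\log\frac1r+O(1),\qquad|V'|\le\frac Cr,\qquad1-\omega\asymp\frac yr. \tag{12}$$
Only the last relation needs comment. The lower bound comes from integrating the Poisson kernel over the component of $E^c$ next to the nearest endpoint. For the upper bound, whichever of $E$, $E^c$ does not contain $\Re z$ has harmonic measure at most $Cy/r$. If that set is $E$, then $y/r\ge s/C$ and the bound is trivial.

*Upper bound.* Let $F$ satisfy (11). Fix $x\in E^c$, $s'\in(s,1)$ and an integer $m\ge1$. Write $V(z)-i\pi=u+i\tau$, so that $\tau=-\pi(1-\omega)$.

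Let $\theta_0$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $B\ge1$ put $\theta(u)=\theta_0(u/B)$, and take the usual almost analytic extension
$$\Theta(z)=\sum_{j=0}^m\theta^{(j)}(u)\frac{(i\tau)^j}{j!},\qquad \bar\partial\Theta=\frac{\overline{V'}}2\,\theta^{(m+1)}(u)\frac{(i\tau)^m}{m!}.$$
By (12), on $\Omega_s$ the function $\Theta$ is bounded uniformly in $B$, vanishes where $r<ce^{-2B}$, and satisfies $|\bar\partial\Theta|\le CB^{-m-1}y/r^2$.

For $\xi\ge0$, apply Stokes' formula to
$$\Theta(z)\,e^{-i\xi(V(z)-i\pi)}\frac{F(z)}{z-x}\,dz$$
on $\Omega_{s'}\cap\{y>\epsilon\}$, and let $\epsilon\to0$. The exponential has modulus $e^{-\pi\xi(1-\omega)}\le1$, and $x\notin\overline{\Omega_{s'}}$. There are three terms.

- By (11), the integral over the bottom tends to $\int_E\theta(v)e^{-i\xi v}g\,dt/(t-x)$. By Proposition 1(c), this is $G_\xi(x)+O(B^{-m})$.
- The area integral is at most $CB^{-m-1}\iint_{ce^{-2B}<r<C}r^{-2}=O(B^{-m})$.
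- The level set $\omega=s'$ is the preimage of a ray under $P/Q$. It consists of finitely many analytic arcs, which meet $\mathbb R$ only at the endpoints and do so transversally. Its contribution is $O(Be^{-\pi(1-s')\xi})$.

With $B=e^{\pi\xi/m}$ we get $G_\xi(x)=O(e^{-\pi(1-s'-1/m)\xi})$. By (10), $\gamma(x)\le s/2$. Hence $\gamma(x)\le\sigma/2$, which is also true when $\sigma=1$.

*Converse.* Let $0<s<1$, and suppose $\gamma<s/2$ at $n$ distinct points. By (10) and Proposition 2(a), there is $\beta>\pi(1-s)$ with $k_\xi=O(e^{-\beta\xi})$ at those points. Since $Qk_\xi$ is a polynomial of degree less than $n$, its coefficients are $O(e^{-\beta\xi})$. On $\Omega_s$ this gives
$$|QA_\xi|\le Ce^{-c\xi}\quad(\xi\ge0),\qquad|QA_\xi|\le Ce^{-\pi|\xi|(1-\omega)}\quad(\xi\le0).$$
As $|Q|\ge cy$, condition (8) holds on $\Omega_s$, so $g_\lambda\to F$ there. By (9) and (12),
$$|F|\le\frac C{|PQ|(1-\omega)}\le\frac Cy .$$
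For a compact interval $S\subset\operatorname{int}E$ and small $L$, we have $D(S,L)\subset\Omega_s$. Proposition 3 then gives the boundary condition in (11). Hence $\sigma\le s$.

It follows that $\gamma<\sigma/2$ cannot hold at $n$ points. By the upper bound, the same argument applies to every $s\in(\sigma,1)$, which proves the last assertion. ∎

**Corollary 1.** *If $E$ consists of $n$ intervals and $g_\lambda(x)=O(1)$ at $n$ points of $E^c$, then $g$ continues analytically to $\mathbb C_+$, and $g_\lambda$ converges there to the continuation.*

### 3.3 Infinitely many gaps

**Theorem 4.** *Suppose that $|\partial E|=0$, or that $\ell_j\le Cq^j$ for some $0<q<1$. For $g\in L^p(E)$ the following are equivalent.*

(a) *$\gamma(x)=0$ for almost every $x\in E^c$.*

(b) *$\gamma(x)=0$ for every $x\in E^c$.*

(c) *$g_\lambda$ converges locally uniformly in $\mathbb C_+$ to a function with nontangential limit $g$ a.e. on $E$.*

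**Proof.** Clearly (b) implies (a).

Assume (c). Let $x\in E^c$, and let $\Delta$ be a disc centered at $x$ whose closure misses $E$. The functions $G_\xi$ are uniformly bounded on $\Delta$. On a segment $I=[x+i\delta',x+i\delta]\subset\Delta$ with $0<\delta'<\delta$, formula (1) gives $G_\xi=O(e^{-\pi(1-C\delta)\xi})$. The harmonic measure of $I$ in $\Delta\setminus I$ at $x$ tends to $1$ as $\delta'\to0$. The two-constants theorem and (10) give $\gamma(x)=0$. So (c) implies (b).

Now assume (a). For $\xi>0$ put
$$\Lambda_\xi(s)=\min\Big(1,\frac{\log^+(1/s)}{\pi\xi}\Big),\qquad T_\xi=\Lambda_\xi(|k_\xi|)\ \text{ on }\mathbb R .$$
By (10) and Proposition 2(a), $T_\xi\to1$ a.e. on $E^c$.

*Step 1: part of this smallness of $k_\xi$ passes to $E$.* We claim that
$$\liminf_{\xi\to\infty}\int_ET_\xi>0. \tag{13}$$

Suppose first that $|\partial E|=0$, so that $E$ has interior. The function $\Phi$ is holomorphic in the domain $\mathbb C\setminus\partial E$. By (4), the functions $k_\xi$ are holomorphic there and locally bounded uniformly in $\xi$. There is a compact subset of $E^c$ of positive measure on which $|k_\xi|\le e^{-\xi}$ for all $\xi\ge\xi_0$. The two-constants theorem gives $|k_\xi|\le Ce^{-c\xi}$ on an interval inside $E$. This proves (13).

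Suppose next that $\ell_j\le Cq^j$. Let $E_n$ be the convex hull of $E$ with its first $n$ gaps removed, and let $V_n,v_n,\Phi_n$ be the corresponding functions. By M. Riesz's theorem, $\|V-V_n\|_{L^{p'}(\mathbb R)}\le Cq^{n/p'}$. Take $n=\lceil B\xi\rceil$, with $B$ so large that this is $O(e^{-2\pi\xi})$.

With $\phi=e^{-i\xi v}g$, put
$$R_\xi=G_\xi+(\Phi_n-1)\,\mathcal C(\rho(v_n)\phi).$$
By (5) applied to $E_n$, ignoring any isolated points, $R_\xi$ is rational of degree at most $n+1$. Moreover,
$$k_\xi-R_\xi=\Phi\,(1-e^{V_n-V})\,\mathcal C(\rho(v_n)\phi)+(\Phi-1)\,\mathcal C\big((\rho(v)-\rho(v_n))\phi\big).$$
The first Cauchy integral is bounded in $L^p(\mathbb R)$. The second has a density of $L^1$ norm $O(e^{-2\pi\xi})$, so it is $O(e^{-2\pi\xi})$ in weak $L^1$ by Kolmogorov's theorem. Hence $e^{\pi\xi}(k_\xi-R_\xi)\to0$ in measure on bounded subsets of $\mathbb R$.

Put $U_\xi=\Lambda_\xi(|R_\xi|)$. Since $\Lambda_\xi$ has Lipschitz constant $e^{\pi\xi}/(\pi\xi)$, we get $T_\xi-U_\xi\to0$ in the same sense.

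The change of variable $w=R_\xi(z)$ gives
$$\iint_{\mathbb C}|\nabla U_\xi|^2=\frac{\deg R_\xi}{(\pi\xi)^2}\iint_{e^{-\pi\xi}<|w|<1}\frac1{|w|^2}=\frac{2\deg R_\xi}\xi=O(1).$$
By Dirichlet's principle and Douglas's formula,
$$\iint_{\mathbb R^2}\frac{|U_\xi(s)-U_\xi(t)|^2}{(s-t)^2}\,ds\,dt\le2\pi\iint_{\mathbb C_+}|\nabla U_\xi|^2=O(1).$$

If (13) failed, then $U_\xi\to\chi_{E^c}$ a.e. along some sequence. Fatou's lemma would give
$$\int_{\mathbb R}|E\triangle(E+h)|\,h^{-2}\,dh<\infty.$$
But if $m$ is the least integer with $m|h|>\operatorname{diam}E$, then
$$2|E|=|E\triangle(E+mh)|\le m\,|E\triangle(E+h)|.$$
So $|E\triangle(E+h)|\ge c|h|$ for $|h|\le1$, and the integral diverges. This proves (13).

*Step 2: decay inside $\mathbb C_+$.* Since $\Phi$ has positive imaginary part, it lies in the Smirnov class and $\int|\Phi|^{1/2}dt/(1+t^2)<\infty$ (see [6]). The two Cauchy integrals in (4) are bounded in $H^p$ uniformly in $\xi$. So $k_\xi$ is in the Smirnov class, and $\int|k_\xi|^{1/4}dt/(1+t^2)\le C$.

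On a bounded set $D\subset\mathbb C_+$, Jensen's inequality now gives $\mathcal P[\log^+|k_\xi|]\le4\log(C/y)$. Since $\log|k_\xi|\le\mathcal P[\log|k_\xi|]$, we obtain
$$|A_\xi|\le Cy^{-4}\exp\Big(\pi\xi\,\mathcal P[(1-T_\xi)\chi_{E^c}]-\pi\xi\,\mathcal P[T_\xi\chi_E]\Big).$$
By (13), $\mathcal P[T_\xi\chi_E]\ge cy$ on $D$ for large $\xi$. Suppose that
$$\int_{E^c}\operatorname{dist}(t,D)^{-2}\,dt<\infty. \tag{14}$$
Then $y^{-1}\mathcal P[(1-T_\xi)\chi_{E^c}]\to0$ uniformly on $D$, by dominated convergence. So (8) holds for large $\xi$, and it is trivial for bounded $\xi$.

Every relatively compact open subset of $\mathbb C_+$ satisfies (14). By Proposition 3, $g_\lambda$ converges locally uniformly in $\mathbb C_+$ to a function $F$.

*Step 3: boundary values.* We have $\operatorname{dist}(t,D(S,L))\ge\frac12\operatorname{dist}(t,S)$. By Step 2 and Proposition 3, it suffices to cover almost all of $E$ by countably many admissible sets $S$ with $\int_{E^c}\operatorname{dist}(t,S)^{-2}dt<\infty$.

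If $|\partial E|=0$, take compact intervals in $\operatorname{int}E$.

In the other case, let $J_0$ be the complement of the convex hull of $E$. Form $S$ by deleting from $E$ the open $\epsilon q^{j/4}$-neighborhood of $J_j$, for every $j\ge0$. Then $|E\setminus S|=O(\epsilon)$. For $j\ge1$ the deleted intervals have length $O(q^{j/4})$, so $S$ is admissible for small $\epsilon$. Finally,
$$\int_{E^c}\operatorname{dist}(t,S)^{-2}dt\le\frac2\epsilon+\epsilon^{-2}\sum_j\ell_jq^{-j/2}<\infty .$$
Letting $\epsilon\to0$ along a sequence proves (c). ∎

**Corollary 2.** *For $E$ as in Theorem 4, if $g_\lambda(x)=O(1)$ for almost every $x\in E^c$, then $g$ is the nontangential boundary function on $E$ of a function holomorphic in $\mathbb C_+$. No uniformity in $x$ is required.*

### 3.4 Sharpness of the gap condition

**Theorem 5.** *Let $\epsilon_j>0$ and $\epsilon_j^{1/j}\to1$. There are a compact set $E\subset[-1,1]$, with $|E|\ge1$ and $\ell_j\le\epsilon_j$ for all $j$, and a function $g\in L^\infty(E)$, with $|g|\ge\frac14$ a.e., such that*
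$$g_\lambda\to0\quad\text{locally uniformly in }\mathbb C\setminus E .$$
*Thus (b) of Theorem 4 holds and (c) fails.*

**Proof.** Replacing $\epsilon_j$ by $\min_{i\le j}\epsilon_i$, we may assume that the sequence is nonincreasing. It then suffices that the $j$-th gap we create has length at most $\epsilon_j$.

*Step 1: the scheme.* We construct finite unions of intervals $E_0\supset E_1\supset\cdots$, numbers $\eta_m\ge0$, and functions
$$R_m(z)=c_m+\sum_{J\text{ a gap of }E_m}\frac{c_{m,J}}{z-w_J},\qquad\Sigma_m=\sum_{k\le m}R_ke^{i\eta_kV}.$$
We start from $E_0=[-1,1]$, $\eta_0=0$ and $R_0=1$.

Here $w_J$ is the zero of $V$ in $J$. For $V=V_{E_m}$ it exists and is unique, because $V$ increases on $J$ from $-\infty$ to $+\infty$. Let $Y_m$ be the set of these zeros.

If $E'\subset E_m$ is compact and $|E_m\setminus E'|$ is small, then $V_{E'}$ is locally uniformly close to $V_{E_m}$ off $E_m$. It therefore has one zero in each such $J$, close to the previous one. To *compute with $E'$* means to use $V_{E'}$ and these zeros, keeping all coefficients and all $\eta_k$ fixed.

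For $m\ge1$ let
$$K_m=\{z:\ |z|\le m,\ \operatorname{dist}(z,E_{m-1}\cup Y_{m-1})\ge1/m\}.$$
We shall arrange that, computing with $E_m$,
$$|\Sigma_m|<2^{-m}\ \text{ on }K_m,\qquad|R_m|<2^{-m-1}e^{\pi\eta_m}\ \text{ on }E_m. \tag{15}$$
There is then $d_m>0$ with the following property: for compact $E'\subset E_m$ with $|E_m\setminus E'|\le d_m$, the inequalities (15) persist when computed with $E'$, and the zeros move by less than $1/m$. We also require
$$|E_{m-1}\setminus E_m|\le2^{-m}\min(1,d_1,\dots,d_{m-1}). \tag{16}$$

Suppose stage $m-1$ is complete. In Steps 2–4, $V$ means $V_{E_{m-1}}$, the parameter $\eta$ tends to infinity, and constants do not depend on $\eta$.

*Step 2: an exponential gain.* The function $\zeta=\tanh(V/4)$ maps the complement of $E_{m-1}$ into the unit disc. Its upper boundary values on $E_{m-1}$ lie on the closed upper semicircle $\Gamma$. Choose $0<r<1$ such that $\Delta=\{|\zeta|\le r\}$ contains $\zeta(K_m)$.

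By Walsh's theorem [12], a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. So there are polynomials $p_n$ of degree at most $n$ with
$$|p_n|\le Ce^{-cn}\ \text{ on }\Gamma,\qquad|p_n-1|\le Ce^{-cn}\ \text{ on }\Delta .$$
By Bernstein's lemma, $|p_n|\le Cr^{-n}$ on the closed unit disc.

Take $n=\lfloor\pi\eta/\log(1/r)\rfloor$ and put $H=e^{-i\eta V}p_n(\zeta)$. On $E_{m-1}$, the upper boundary values of $H$ are $O(e^{\pi\eta-cn})$ and the lower ones are $O(1)$. Hence, for a fixed $\delta\in(0,1)$,
$$|H^\pm|\le Ce^{(\pi-2\delta)\eta}. \tag{17}$$

*Step 3: new gaps.* Divide $E_{m-1}$ into a fixed finite family of intervals $I$ of length at most $1/(2m)$. Put $N=\lceil20\eta\rceil$ Chebyshev nodes in each $I$. They lie at distance at least $cN^{-2}$ from one another and from the ends of $I$.

Obtain $E_m$ by deleting an open interval of length $e^{-\delta\eta}$ centered at each node. For large $\eta$, (16) holds. The bound on gap lengths also holds, because there are $O(\eta)$ gaps and $\epsilon_j=e^{-o(j)}$. In addition,
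$$\eta\,(V_{E_m}-V)\to0\quad\text{uniformly on }K_m. \tag{18}$$

In a new gap $J=(\alpha,\beta)$,
$$V_{E_m}(x)=\log\frac{x-\alpha}{\beta-x}+O(\log N).$$
Indeed, $\Re V(x)=O(\log N)$, and the other new gaps contribute $O(N^3e^{-\delta\eta})$. So the zero $w_J$ satisfies
$$\operatorname{dist}(w_J,E_m)\ge N^{-C}e^{-\delta\eta}. \tag{19}$$

For each $I$, let $L_J$ be the Lagrange polynomials of the $N$ points $w_J\in I$. Chebyshev nodes have Lebesgue constant $O(\log N)$. By Markov's inequality, this bound survives moving the nodes by $e^{-\delta\eta}$. Hence $|L_J|\le C\log N$ on $I$. For $t\in I$ and $z\in K_m$,
$$\Big|\frac1{t-z}-\sum_{J\subset I}\frac{L_J(t)}{w_J-z}\Big|=\frac1{|t-z|}\prod_{J\subset I}\Big|\frac{t-w_J}{z-w_J}\Big|\le m2^{-N}\le me^{-3\pi\eta}. \tag{20}$$

*Step 4: the function $R_m$.* Let $\widetilde\Sigma=\sum_{k<m}R_ke^{i\eta_kV}$, where the poles of the $R_k$ are computed with $E_m$, but $V$ is still $V_{E_{m-1}}$. This function is bounded uniformly in large $\eta$, both on $K_m$ and near $E_{m-1}$.

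The function $f=H\widetilde\Sigma$ is meromorphic off $E_{m-1}$, regular at infinity, and bounded near $E_{m-1}$. Therefore
$$f(z)=\Pi(z)+\int_{E_{m-1}}\frac{h(t)}{t-z}\,dt,\qquad h=\frac{f^+-f^-}{2\pi i},$$
where $\Pi$ is $f(\infty)$ plus the principal parts at the simple poles in the old gaps.

At those poles and at infinity, $V$ is real and $\zeta\in\Delta$ for large $\eta$. So the coefficients of $\Pi$ are $O(1)$. By (17), $\|h\|_\infty\le Ce^{(\pi-2\delta)\eta}$. Define
$$R_m(z)=-\Pi(z)-\sum_I\sum_{J\subset I}\frac1{w_J-z}\int_Ih\,L_J\,dt .$$

By (19), $|R_m|\le CN^Ce^{(\pi-\delta)\eta}=o(e^{\pi\eta})$ on $E_m$. By (20), $R_m=-f+O(e^{-2\pi\eta})$ on $K_m$. Take $\eta_m=\eta$ and compute with $E_m$. Using (18), we find on $K_m$ that
$$\Sigma_m=\widetilde\Sigma-p_n(\zeta)\,e^{i\eta(V_{E_m}-V)}\,\widetilde\Sigma+o(1)=o(1).$$
So (15) holds for large $\eta$, and the induction is complete.

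*Step 5: the data.* Let $E=\bigcap E_m$, and compute everything with $E$ from now on. By (16), $|E|\ge1$ and (15) remains true.

Let $Y$ be the set of zeros of $V$, one in each gap. Every compact subset of $\mathbb C\setminus(E\cup Y)$ lies in $K_m$ for all large $m$. On such a set $|\Sigma_m-\Sigma_{m-1}|\le3\cdot2^{-m}$ for large $m$, and so
$$\sum_{m\ge0}R_me^{i\eta_mV}=0, \tag{21}$$
with normal convergence. On $E$ define
$$g=(1-e^{iV^+})\sum_{m\ge0}R_me^{i\eta_mV^+}.$$
The first term of this series is $1$, and the $m$-th has modulus at most $2^{-m-1}$. So the series converges in $L^\infty(E)$, and $|g|\ge\frac12(1-e^{-\pi})>\frac14$.

By (2),
$$(e^{i\eta V^+})_\lambda=\frac\lambda{1+\lambda}\,e^{i\eta V}X(\xi-\eta,V),\qquad X(\tau,w)=\frac{1-e^{i\tau w}}{1-e^{-2\pi\tau}},$$
where $X$ is defined at $\tau=0$ by continuity. Put $Z(\tau,w)=X(\tau,w)-e^{iw}X(\tau-1,w)$. Proposition 1(b) gives
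$$g_\lambda=\frac\lambda{1+\lambda}\sum_{m\ge0}R_me^{i\eta_mV}Z(\xi-\eta_m,V)\quad\text{on }\mathbb C\setminus(E\cup Y).$$

Let $w$ range over a compact subset of $|\Im w|\le\pi$. As $\tau\to-\infty$, $X=O(e^{-\pi|\tau|})$. As $\tau\to+\infty$, $X=1-e^{i\tau w}+O(e^{-\pi\tau})$. The terms $e^{i\tau w}$ cancel in $Z$. Hence $Z$ is bounded, and $Z\to1-e^{iw}$ uniformly as $\tau\to+\infty$.

By (21) and dominated convergence, $g_\lambda\to0$ locally uniformly in $\mathbb C\setminus(E\cup Y)$. Each $g_\lambda$ is holomorphic in $\mathbb C\setminus E$, where $Y$ is discrete. The maximum principle finishes the proof. ∎

## 4 Applications

**Example 1.** Exponent zero does not imply boundedness. Let $w\in E^c$ and $g=(t-w)^{-2}$. Differentiating (3) in $w$ gives, for $x\in E^c\setminus\{w\}$,
$$|g_\lambda(x)|=\frac{V'(w)}{2\pi|x-w|}\log\lambda+O(1).$$
Similarly, letting $z\to\infty$ in (2) gives $\int_Ee^{-i\xi v}=|E|\pi\xi/\sinh\pi\xi$. So for $g(t)=t$,
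$$g_\lambda=z(1-e^{i\xi V})-i|E|\,\xi\,e^{i\xi V}.$$
Multiple real poles, and a pole at infinity, must therefore be excluded from the boundedness theorem of [7].

**Example 2.** Let $E=[-1,1]$, so that $\Omega_{1/2}$ is the upper half of the unit disc. The function $1/(1+it)$ considered in [7] has a pole at $i$, so it is not a trace of $H^2(\mathbb C_+)$. It has $\sigma=\frac12$, and hence $\gamma=\frac14$ at every point of $E^c$.

Theorem 3 also covers data with no meromorphic continuation. For $\sqrt{1+t^2}$ it gives $\gamma\equiv\frac14$, and for $|t|$ it gives $\gamma\equiv\frac12$.

**Example 3.** The numbers $n-1$ in Theorem 3 and $n$ in Corollary 1 cannot be lowered. Let $E$ consist of $n$ intervals. The polynomial $P-Q$ has degree $n-1$, and its roots are the zeros of $V$. Choose distinct points $x_1,\dots,x_{n-1}\in E^c$ other than these roots, and a nonzero $\psi\in C_c^\infty(\mathbb R)$. Put
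$$g(t)=\psi(v(t))\,\frac{\prod_j(t-x_j)}{P(t)-Q(t)} .$$
By Proposition 1(b), $g_\lambda(x_j)=0$ for all $\lambda$ and all $j$. On each interval of $E$, $g$ vanishes near the ends without vanishing identically. So $\sigma(g)=1$, and $\gamma=\frac12$ at every other point of $E^c$.
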